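# Short proofs for convex and quasiconvex bound functions based on interval arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

From an interval enclosure of the Hessian of a function on a box, Jansson (2001) constructed a quadratic lower bound function and a piecewise affine convex one, both exact at a chosen vertex. He also gave conditions for the quadratic to be quasiconvex. We give short, self-contained proofs of these results. The bounds follow from monotonicity in one variable and two products of nonnegative numbers. Quasiconvexity, originally imported from the theory of generalized convex quadratic functions, follows because on each segment of an open orthant the quadratic is convex or monotone. This part assumes a symmetric matrix with one negative eigenvalue, Jansson's sign and solvability conditions, and an orthant based at the chosen vertex. The printed version bases the orthant at the origin and is false in general; we determine exactly when it holds for a symmetric matrix.

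*AMS classification:* 90C26; 65G40; 26B25

*Keywords:* Global optimization; Interval arithmetic; Lower bound function; Quasiconvex quadratic function

## 1. Introduction

A function $f$ is *quasiconvex* on a convex set $C\subseteq\mathbb R^n$ if

$$f(x+t(y-x))\le\max\{f(x),f(y)\}\qquad(x,y\in C,\ 0\le t\le1). \tag{1}$$

A differentiable function is *pseudoconvex* on $C$ if

$$f'(x)^{\mathrm T}(y-x)\ge0\ \Longrightarrow\ f(y)\ge f(x)\qquad(x,y\in C). \tag{2}$$

Lower bound functions with these properties lead to relaxations of global optimization problems that can be treated by local methods.

Jansson [10] obtains such functions from interval enclosures of derivatives. We take as his main result the second order construction, which has a convex part [10, Theorem 5.1] and a quasiconvex part [10, Theorem 5.2]. His proof of the convex part uses Taylor's formula and the convex envelope of a bilinear function, due to Al-Khayyal and Falk [1]. Related Taylor bounds appear in Araya et al. [2] and Bunin et al. [4].

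The quasiconvex part is the deeper one, and in [10] it is settled by quoting two results of Schaible [14]. These belong to a theory developed by Martos [11], Cottle and Ferland [6], Ferland [8] and Schaible; see Cambini and Martein [5] for a textbook account. It can also be reached through general second order criteria, as in Crouzeix and Ferland [7], or through the reverse Cauchy–Schwarz inequality, of which Shenfeld and van Handel [15, Lemma 2.9] give a short proof.

Our *goal* is to prove both parts from elementary calculus and the diagonalization of a symmetric matrix. The main simplification is in the quasiconvex part. Its sign conditions serve only to keep the quadratic below its stationary value. This one inequality makes the quadratic convex or monotone on every segment, which gives (1) and (2) together.

The convex part is proved in full, with slightly stronger conclusions. The quasiconvex part needs a correction: it is printed for $\mathbb R^n_+$, whereas its hypotheses concern the translate of $\mathbb R^n_+$ to the expansion vertex. The two sets agree when that vertex is the origin, as in the application in [10, Example 7.1]. We also make explicit the tacit assumption that the matrix is symmetric. For symmetric matrices, our argument covers every instance in which the printed conclusion is true.

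Section 2 fixes the notation. Section 3 treats the first order bounds [10, Theorem 4.1], which come at no extra cost. Section 4 contains the second order results, the counterexamples, and a comparison with earlier arguments. Section 5 gives a summary.

## 2. Notations

Inequalities between vectors or matrices are meant entry by entry, and eigenvalues are counted with multiplicity. We write $f'$ for the gradient, $f''$ for the Hessian, and $\partial_i$ for the $i$th partial derivative.

Fix an interval vector $X=[\underline x,\overline x]\subseteq\mathbb R^n$ and $\sigma\in\{0,1\}^n$. The vertex $x(\sigma)$ has $i$th component $\underline x_i$ if $\sigma_i=0$ and $\overline x_i$ if $\sigma_i=1$. Put

$$v:=x(\sigma),\qquad w:=x(1-\sigma),\qquad \varepsilon_i:=(-1)^{\sigma_i},$$

so that $w$ is the vertex opposite to $v$. For a differentiable function $h$,

$$\varepsilon_j\,\partial_jh\ge0\ \text{ on }X\text{ for all }j\quad\Longrightarrow\quad h(v)\le h(x)\le h(w)\ \text{ for all }x\in X. \tag{3}$$

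Indeed, go from $v$ to $x$ and then to $w$, changing one coordinate at a time. The $j$th coordinate moves in the direction $\varepsilon_j$, so $h$ never decreases. This is the familiar monotonicity test of interval analysis (see, e.g., [13]).

## 3. Bound functions of first order

One application of (3) gives the affine bounds of [10, Theorem 4.1], which go back to [9].

**Theorem 3.1.** *Let $f$ be continuously differentiable with $\underline d\le f'\le\overline d$ on $X$, and let $d(\sigma)$ denote the vertex of $[\underline d,\overline d]$ belonging to $\sigma$. Then for $x\in X$*

$$f(v)+d(\sigma)^{\mathrm T}(x-v)\ \le\ f(x)\ \le\ f(v)+d(1-\sigma)^{\mathrm T}(x-v),$$

*with equality at $x=v$.*

**Proof.** In either inequality let $h$ be the right side minus the left side. Then $h(v)=0$, and $\varepsilon_j\partial_jh$ is one of the nonnegative functions $\partial_jf-\underline d_j$ and $\overline d_j-\partial_jf$. Apply (3). $\square$

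## 4. Bound functions of second order

Throughout this section $f$ is twice continuously differentiable, and $\underline H\le f''\le\overline H$ on $X$ for two real $n\times n$ matrices. Define

$$H_{ij}:=\begin{cases}\underline H_{ij}&\text{if }\sigma_i=\sigma_j,\\ \overline H_{ij}&\text{otherwise,}\end{cases}\qquad b:=f'(v), \tag{4}$$

$$q(x):=f(v)+b^{\mathrm T}(x-v)+\tfrac12(x-v)^{\mathrm T}H(x-v). \tag{5}$$

In [10], $H$ and $q$ are called $\underline H(\sigma)$ and $\underline f(\,\cdot\,;X,\sigma)$. We begin with the convex part, [10, Theorem 5.1], in which $H$ need not be symmetric.

**Theorem 4.1.** *Put $y(x):=\frac12H(x-v)$, and let $[\underline y,\overline y]$ contain $y(x)$ for all $x\in X$; for instance, evaluate $\frac12H(X-v)$ in interval arithmetic. Then the following hold.*

(a) *$q(v)=f(v)$, and $0\le f(x)-q(x)\le f(w)-q(w)$ for all $x\in X$.*

(b) *If $H$ is positive semidefinite, then $q$ is convex.*

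(c) *With*

$$\begin{aligned}
q_i^1(x)&:=\underline y_i(x_i-v_i)+(\underline x_i-v_i)\bigl(y_i(x)-\underline y_i\bigr),\\
q_i^2(x)&:=\overline y_i(x_i-v_i)+(\overline x_i-v_i)\bigl(y_i(x)-\overline y_i\bigr),
\end{aligned}$$

*the function*

$$g(x):=f(v)+b^{\mathrm T}(x-v)+\sum_{i=1}^n\max\{q_i^1(x),q_i^2(x)\}$$

*is convex, satisfies $g\le q\le f$ on $X$, and agrees with $q$ at every vertex of $X$. In particular, $g(v)=f(v)$.*

**Proof.** (a) The function $r:=f-q$ and its gradient vanish at $v$. By (4) we have $\varepsilon_i\varepsilon_j(f''_{ij}-H_{ij})\ge0$ on $X$. Averaging this over $(i,j)$ and $(j,i)$ gives $\varepsilon_j\partial_j(\varepsilon_i\partial_ir)\ge0$. Now (3) with $h=\varepsilon_i\partial_ir$ yields $\varepsilon_i\partial_ir\ge0$, and (3) with $h=r$ yields $0\le r(x)\le r(w)$.

(b) The second derivative of $q$ in any direction $d$ is $d^{\mathrm T}Hd\ge0$.

(c) The functions $q_i^1,q_i^2$ are affine, so $g$ is convex. The quadratic term of $q$ is $\sum_i(x_i-v_i)y_i(x)$, and

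$$\begin{aligned}
(x_i-v_i)y_i(x)-q_i^1(x)&=(x_i-\underline x_i)\bigl(y_i(x)-\underline y_i\bigr),\\
(x_i-v_i)y_i(x)-q_i^2(x)&=(\overline x_i-x_i)\bigl(\overline y_i-y_i(x)\bigr).
\end{aligned} \tag{6}$$

Thus $q-g$ is the sum over $i$ of the smaller of these two products. Both are nonnegative on $X$, and at a vertex one of them is zero. $\square$

The products in (6) are the standard way to verify McCormick's inequalities [12]. The fact that these inequalities describe a convex envelope is not needed. Using (3) in place of Taylor's formula also shows that the largest error of $q$ on $X$ occurs at $w$, so one further evaluation of $f$ determines it. Upper bound functions are obtained by passing to $-f$.

We turn to the quasiconvex part, [10, Theorem 5.2], with the orthant based at $v$.

**Theorem 4.2.** *Let $H$ be symmetric, and assume that*

(i) *$H\le0$, $b\le0$, and exactly one eigenvalue of $H$ is negative;*

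(ii) *$Hs=-b$ and $b^{\mathrm T}s\ge0$ for some $s\in\mathbb R^n$.*

*Then $q$ is quasiconvex on $v+\mathbb R^n_+$ and pseudoconvex on its interior.*

**Proof.** Let $C$ be this interior, and put $z:=v+s$. By (ii),

$$q'(x)=H(x-z),\qquad q(x)-q(z)=\tfrac12(x-z)^{\mathrm T}H(x-z), \tag{7}$$

and $q(z)=q(v)+\frac12b^{\mathrm T}s\ge q(v)$. For $x\in C$ all components of $x-v$ are positive. Since $b\le0$, $H\le0$ and $H\ne0$, formula (5) gives $q(x)<q(v)$. Hence

$$q(x)<q(z)\qquad\text{for all }x\in C. \tag{8}$$

Take $x,y\in C$, and put $d:=y-x$ and $\varphi(t):=q(x+td)$ for $0\le t\le1$. *We claim that $\varphi$ is convex if $\varphi'$ has a zero.* Let $\varphi'(t_0)=0$ and $p:=x+t_0d-z$. By (7) and (8),

$$d^{\mathrm T}Hp=0,\qquad p^{\mathrm T}Hp<0.$$

The eigenvectors of $H$ with nonnegative eigenvalues span a hyperplane $E$ on which the quadratic form of $H$ is nonnegative. Thus $p\notin E$, and so $d+\tau p\in E$ for some real $\tau$. The claim follows from

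$$0\le(d+\tau p)^{\mathrm T}H(d+\tau p)=d^{\mathrm T}Hd+\tau^2p^{\mathrm T}Hp\le d^{\mathrm T}Hd=\varphi''. \tag{9}$$

So $\varphi$ is convex, or $\varphi'$ has a constant nonzero sign. In both cases $\varphi(t)\le\max\{\varphi(0),\varphi(1)\}$, and $\varphi'(0)\ge0$ implies $\varphi(1)\ge\varphi(0)$. These are (1) and (2) for $q$ on $C$. By continuity, (1) extends to the closure of $C$. $\square$

The ingredients of this proof are classical. Testing the curvature in directions orthogonal to the gradient is the idea behind the second order criteria in [3,5,7]. Moving a vector into $E$ is the first step of the usual proof of the reverse Cauchy–Schwarz inequality; see [15, Lemma 2.9].

Combining the two lets us omit the rest of either route. No general criterion has to be proved, because $\varphi''$ is constant and so its sign at one point decides the whole segment. The route through the reverse Cauchy–Schwarz inequality must still optimize over $\tau$, determine the sign of the mixed term $(x-z)^{\mathrm T}H(y-z)$ in order to take square roots, and deduce (1) and (2) from the result. In (9) the mixed term is zero, and the inequality is already the one required. We also need no description of the two convex cones on which the form of $H$ is negative, nor the theorem that pseudoconvex functions are quasiconvex.

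The next example explains the two changes to the printed statement.

**Example 4.1.** Let $f(x)=-(x-1)^2$ on $\mathbb R_+$ and $\underline H=\overline H=-2$, so that $q=f$. For $X=[1,2]$ and $\sigma=0$, conditions (i) and (ii) hold with $b=s=0$. However,

$$q(0)=q(2)=-1<0=q(1),$$

so $q$ is not quasiconvex on $\mathbb R_+$. For $X=[0,2]$ and $\sigma=1$ the conditions hold with $b=-2$ and $s=-1$, and $q$ is not even quasiconvex on $X$. Thus the normalization $\underline x=0$ suggested in [10] does not by itself repair the statement.

Symmetry cannot be dropped either. Take $f=0$, $X=[0,1]^3$, $\sigma=0$ and $\overline H=0$. Let $\underline H_{11}=\underline H_{23}=-1$, with all other entries zero. The eigenvalues of $H$ are $-1,0,0$, and (i) and (ii) hold with $b=s=0$. But $q(x)=-\frac12(x_1^2+x_2x_3)$ equals $-\frac12$ at $(1,0,0)$ and $(0,1,1)$, and $-\frac14$ at their midpoint.

Finally, we check that nothing was lost in reducing the hypotheses to (8). The following statement is a form of the known description of maximal domains of quasiconvexity [8,14]. It is not used in the proofs above.

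**Theorem 4.3.** *Let $H$ be symmetric with exactly one negative eigenvalue, let $Hs=-b$, and put $z:=v+s$. For an open convex set $C\subseteq\mathbb R^n$ the following are equivalent:*

(a) *$q<q(z)$ on $C$;*

(b) *$q$ is pseudoconvex on $C$ and quasiconvex on its closure;*

(c) *$q$ is quasiconvex on $C$.*

**Proof.** Formula (7) needs only symmetry and $Hs=-b$. After (8), the proof of Theorem 4.2 uses only (7), (8), the convexity of $C$ and the eigenvalue assumption. Hence (a) implies (b), and (b) clearly implies (c).

Assume (c). Let $x\in C$ and $p:=x-z$. No vector $d$ satisfies

$$d^{\mathrm T}Hp=0,\qquad d^{\mathrm T}Hd<0, \tag{10}$$

since otherwise $q(x\pm td)<q(x)$ for small $t>0$. Choose $a$ with $a^{\mathrm T}Ha<0$. If $p^{\mathrm T}Hp>0$, then

$$d:=a-\frac{a^{\mathrm T}Hp}{p^{\mathrm T}Hp}\,p$$

satisfies (10), because $d^{\mathrm T}Hd=a^{\mathrm T}Ha-(a^{\mathrm T}Hp)^2/p^{\mathrm T}Hp$. Therefore $q\le q(z)$ on $C$, by (7). If $q(x)=q(z)$, then $x$ is an interior maximum point. In that case $Hp=0$, and $d:=a$ satisfies (10). This contradiction proves (a). $\square$

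In particular, under the hypotheses of Theorem 4.2, the conclusion printed in [10, Theorem 5.2] holds if and only if $q<q(v+s)$ on the interior of $\mathbb R^n_+$. Whenever it holds, the segment argument proves it.

## 5. Conclusions

Jansson's affine and quadratic bounds follow from one and two applications of the monotonicity test, and his convex piecewise affine bound follows from the products (6). The original proofs of these bounds were already short, so the gain there is modest: fewer tools, and the exact maximal error of the quadratic. The larger gain is in the quasiconvex part, stated for a symmetric matrix on the orthant at the expansion vertex. There the two inequalities (8) and (9) replace the appeal to the theory of generalized convex quadratic functions.
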